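# About a short proof of Mai's stochastic representation for bivariate Archimax copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mai's exact simulation algorithm for bivariate Archimax copulas rests on a stochastic representation of the law with survival function $(1-\ell(x,y))_+$, where $\ell$ is a normalized orthant-monotonic norm on $\mathbb R^2$. We give a short and elementary proof of this representation for every such norm. The idea is to verify that the simulated vector has uniform margins, after which inclusion–exclusion yields its joint law. The argument needs neither second derivatives, nor approximation by smooth norms, nor any earlier result on Archimax copulas.

**Keywords:** Archimax copula, Pickands representation, stochastic representation, simulation algorithm

**MSC 2020:** 60E05, 62H05, 65C05

## 1 Introduction

A bivariate copula is the distribution function on $[0,1]^2$ of a pair of standard uniform random variables. The Archimax copulas of Capéraà, Fougères and Genest [3] are those of the form $\varphi\circ\ell[\varphi^{-1}(x),\varphi^{-1}(y)]$. Here $\varphi:[0,\infty)\to[0,1]$ is continuous and convex with $\varphi(0)=1$ and $\varphi(\infty)=0$. The function $\ell$ is a norm on $\mathbb R^2$ that is *orthant-monotonic*, $\ell(x,y)=\ell(|x|,|y|)$, and *normalized*, $\ell(1,0)=\ell(0,1)=1$. Such a norm is non-decreasing in each argument on $[0,\infty)^2$. Its Pickands dependence function $A(z)=\ell(z,1-z)$ is convex and Lipschitz on $[0,1]$, with
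$$\max\{z,1-z\}\le A(z)\le 1 .$$

By Charpentier et al. [4], each Archimax copula is the survival copula of a vector $R\,(X,Y)$, where the law of the independent factor $R>0$ depends only on $\varphi$, and
$$\mathbb P(X>x,\,Y>y)=(1-\ell(x,y))_+,\qquad x,y\ge 0. \tag{1}$$
Equivalently, $(1-X,1-Y)$ has distribution function $C_\ell(x,y)=(1-\ell(1-x,1-y))_+$. The main theorem of Mai [6, Theorem 2.2] constructs a vector satisfying (1) from the random variable $Q$ in the following classical result.

**Theorem 1.1.** (Pickands representation, see [9] and [6, equation (4)]) *For every normalized orthant-monotonic norm $\ell$ on $\mathbb R^2$ there is a random variable $Q\in[0,1]$, unique in law, with $\mathbb E[Q]=1/2$ and*
$$\ell(x,y)=2\,\mathbb E[\max\{Qx,(1-Q)y\}],\qquad x,y\ge0. \tag{2}$$

The construction keeps the point $(V/(2Q),V/(2(1-Q)))$, with $V$ uniform, if it lies in the open unit ball of $\ell$. Otherwise it returns a suitably drawn point of the unit sphere.

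The only earlier proof that we know of is the one in [6]. It starts from the law (1), whose existence is taken from [3,4], and decomposes it in four steps:

- The problem is reduced to absolutely continuous $Q$ by approximation.
- The part inside the ball is found from a mixed second derivative.
- The part on the sphere is described by a representation theorem from [3], which assumes that $A''$ exists and is continuous.
- The angular variable of that theorem, with distribution function $z+z(1-z)A'(z)/A(z)$, is conditioned on an event involving its density and $A''$. The resulting law is then identified as a mixture over $Q$.

We start from the constructed vector and need none of these steps. It lies in the closed unit ball, and its distribution function inside the open ball can be read off from (2). Hence (1) follows once the margins are known to be uniform. Given $Q$, the marginal distribution function at a fixed point is an affine function of $(1-z-Q)_+$ for a suitable $z$, and the mean of this variable can again be read off from (2). The only cited result that enters the proof is Theorem 1.1, which is already needed to state Mai's theorem.

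The construction, the auxiliary density, its primitive and its rejection envelope are all due to [6]. Dividing a uniform variable by the components of a spectral vector is the standard construction of generalized Pareto distributions, see Buishand et al. [2] and Aulbach et al. [1]. Our identity (9) is the usual computation for that construction, which Ng et al. [8] also use in the Archimax setting. The monotonicity of $A(z)/z$ is well known too, see for example Dietrich [5, Lemma 2.1], who studies the mass distribution of Archimax copulas with Markov kernels. The contribution of this note is the verification through the margins.

Section 2 contains the proof, Section 3 illustrates two boundary cases, and Section 4 concludes.

## 2 The representation of $C_\ell$ in terms of $Q$

Fix a normalized orthant-monotonic norm $\ell$. For $z\in[0,1]$ put
$$\xi(z)=\frac{z}{A(z)},\qquad \eta(z)=\frac{1-z}{A(z)},\qquad r(z)=(1-z)\,\xi(z)=z\,\eta(z).$$
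Then $\ell(\xi(z),\eta(z))=1$. On $(0,1)$ we have $1/\xi(z)=\ell(1,\frac{1-z}{z})$ and $1/\eta(z)=\ell(\frac z{1-z},1)$. Hence $\xi$ is non-decreasing from $0$ to $1$, and $\eta$ is non-increasing from $1$ to $0$. Like $A$, the functions $\xi,\eta,r$ are Lipschitz and have right-hand derivatives, which we denote by a prime.

For $q\in[0,1]$ and $z\in(0,1)$ define $c_q=1-2r(1-q)$ and
$$k_q(z)=\begin{cases}1-r'(z),& z<1-q,\\ 1+r'(z),& z\ge 1-q,\end{cases}\qquad\quad b_q(z)=\begin{cases}1+2z,& z<1-q,\\ 3-2z,& z\ge 1-q.\end{cases}$$
Explicitly,
$$r'(z)=\frac1{A(z)}\Big(1-2z-\frac{z(1-z)A'(z)}{A(z)}\Big),$$
so $h_q=k_q/c_q$ is the auxiliary density of [6, Lemma 2.1]. We first give a direct proof of that lemma.

**Lemma 2.1.** (The density $h_q$ and its envelope) *For every $q\in[0,1]$ we have $0\le k_q\le b_q$ and, for $z\in[0,1]$,*
$$\int_0^z k_q(t)\,dt=\begin{cases}z-r(z),& z\le 1-q,\\ z+r(z)-2r(1-q),& z\ge 1-q.\end{cases} \tag{3}$$
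*In particular $c_q=\int_0^1k_q(t)\,dt\in[0,1]$, and $h_q$ is a probability density whenever $c_q>0$.*

**Proof.** Differentiate the two product formulas for $r$. Since $\xi'\ge0\ge\eta'$, we obtain
$$-\xi\le r'\le\eta. \tag{4}$$
The bound $A(z)\ge\max\{z,1-z\}\ge 1/2$ gives $\xi(z)\le\min\{1,2z\}$ and $\eta(z)\le\min\{1,2(1-z)\}$. Thus (4) implies $0\le k_q\le b_q$. Formula (3) is the fundamental theorem of calculus for the Lipschitz function $r$, which vanishes at $0$ and $1$. $\square$

For $c_q>0$, rejection sampling therefore produces an exact sample from $h_q$. One draws $Z$ with density proportional to $b_q$ and an independent standard uniform $U$, and repeats until $U\le k_q(Z)/b_q(Z)$. This is Algorithm 1 of [6], where the proposals are generated by inverting their piecewise quadratic distribution function.

**Theorem 2.2.** (Mai's representation [6]) *Let $\ell$ be a normalized orthant-monotonic norm on $\mathbb R^2$, let $Q$ be as in (2), and let $V\sim\mathcal U(0,1)$ be independent of $Q$. Given $(Q,V)$, let $Z$ have density $h_Q$. Put $W=\big(\frac V{2Q},\frac V{2(1-Q)}\big)$ and*
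$$(X,Y)=\begin{cases}\Big(\dfrac{Z}{A(Z)},\dfrac{1-Z}{A(Z)}\Big),&\text{if }\ell(W)\ge1,\\[2mm] W,&\text{if }\ell(W)<1.\end{cases} \tag{5}$$
*Then $(X,Y)$ has survival function (1), and its distribution function on $[0,1]^2$ is the copula $\hat C_\ell(x,y)=x+y-1+C_\ell(1-x,1-y)$.*

If $Q\in\{0,1\}$, we read $V/0=\infty$ and $\ell(W)=\infty$. If $c_Q=0$, then $Z\in[0,1]$ may be chosen arbitrarily, because the first case of (5) has conditional probability $c_Q$, as the proof shows.

**Proof.** By homogeneity, $\ell(W)=V/(2r(1-Q))$. So the second case of (5) occurs exactly when
$$V<2r(1-Q)=2Q\,\xi(1-Q). \tag{6}$$
Given $Q=q$, the first case therefore has probability $c_q$ and is independent of $Z$.

*The margins are uniform.* Fix $x\in[0,1]$ and let $z$ be the largest solution of $\xi(z)=x$. Then $\xi(Z)\le x$ if and only if $Z\le z$. Moreover, $xA(z)=z$ and $r(z)=(1-z)x$. In the second case of (5), the condition $X\le x$ reads $V\le 2q\,\xi(z)$. Adding the two cases, and using (6), (3) and the monotonicity of $\xi$, we find
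$$\begin{aligned}
\mathbb P(X\le x\mid Q=q)&=2q\min\{\xi(z),\xi(1-q)\}+\int_0^z k_q(t)\,dt\\
&=\begin{cases}2qx+z-r(z),& z\le 1-q,\\ z+r(z),& z\ge1-q,\end{cases}\\
&=z+(1-z)x-2x\,(1-z-q)_+ .
\end{aligned} \tag{7}$$
Since $\max\{Qz,(1-Q)(1-z)\}=Qz+(1-z-Q)_+$, the representation (2) gives
$$2\,\mathbb E[(1-z-Q)_+]=A(z)-z. \tag{8}$$
Averaging (7) over $Q$ now yields
$$\mathbb P(X\le x)=z+(1-z)x-x\,(A(z)-z)=x+z-xA(z)=x .$$

For $Y$, replace $\ell(x,y)$, $Q$, $Z$ by $\ell(y,x)$, $1-Q$, $1-Z$. This turns $r(z)$ into $r(1-z)$, and $k_{1-q}(z)$ into $k_q(1-z)$ for almost every $z$. The hypotheses of the theorem are thus preserved, while $X$ and $Y$ are interchanged. Hence $Y$ is uniform as well.

*The joint law.* Let $x,y\ge0$. If $\ell(x,y)\ge1$, then $X>x$ and $Y>y$ would imply $\ell(X,Y)>1$ by monotonicity and homogeneity. This is excluded by (5), so both sides of (1) vanish.

If $\ell(x,y)<1$, the rectangle $[0,x]\times[0,y]$ lies in the open unit ball. By (5), it contains $(X,Y)$ if and only if it contains $W$. Since $2\min\{Qx,(1-Q)y\}\le1$, we conclude from (2) that
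$$\mathbb P(X\le x,\,Y\le y)=2\,\mathbb E[\min\{Qx,(1-Q)y\}]=x+y-\ell(x,y). \tag{9}$$
As the margins are uniform, inclusion–exclusion gives $\mathbb P(X>x,Y>y)=1-\ell(x,y)$. This proves (1), and with it the formula for $\hat C_\ell$. $\square$

## 3 Examples for the boundary cases

The two conventions following Theorem 2.2 are already needed for the largest and the smallest admissible norm.

**Example 3.1.** (The case $\ell=\|\cdot\|_1$) Here $A\equiv1$, and $Q$ takes the values $0$ and $1$ with equal probability. The first case of (5) always applies, so $(X,Y)=(Z,1-Z)$. Formula (7) gives $x^2$ for $q=0$ and $2x-x^2$ for $q=1$. Neither conditional margin is uniform, but their average is.

**Example 3.2.** (The case $\ell=\|\cdot\|_\infty$) Here $Q=1/2$ and $c_{1/2}=0$, so $h_{1/2}$ is undefined. It is never used, since $\ell(W)=V<1$ and $(X,Y)=(V,V)$.

## 4 Conclusion and outlook

Mai's representation holds for every normalized orthant-monotonic norm on $\mathbb R^2$ because the conditional margin (7) averages to the uniform distribution. The proof treats all laws of $Q$ alike, including those with atoms or a singular part. It also shows that (1) is a survival function, a fact that was not assumed.

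In dimension $d\ge3$ the corresponding survival function is $(1-\ell)_+^{d-1}$, see [4], and see [7] for exact simulation when $\ell=\|\cdot\|_p$. Inclusion–exclusion then involves all lower-dimensional margins, and the present argument does not cover that case.
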